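\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Li}{\mathrm{Li}_2}
\newcommand{\ds}{\mathrm{d}s}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\begin{document}

\title{How Rare Can a Year Without Record Temperatures Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $d$ temperatures are logged each year, that the years are
independent and identically distributed with continuous marginals, and that
the temperatures within a year are correlated in an arbitrary way. For
independent days, the year that follows $n$ years of observation sets no
record high with probability about $e^{-d/n}$. We determine how far
correlations can lower this probability. When $n$ and $d/n$ tend to infinity
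and $\ln d=o(n)$, its infimum is $\exp[-(\pi^2/6+o(1))\,d/n]$. The optimal
exponent remains of order $d/n$ for $d\le 2^{\alpha n}$ with fixed $\alpha<1$,
and is much larger for $d\ge 2^{\alpha n}$ with fixed $\alpha>1$. In the same
limit, but with no upper restriction on $d$, the generating function of the
number of records has infimum $\exp[-(\Li(1-z)+o(1))\,d/n]$ at each fixed
$0<z<1$. The lower bounds rest on a coupling theorem for sparse random sets.
\end{abstract}
\maketitle

\section{INTRODUCTION}

A weather station with a century of data breaks a few daily temperature
records in a typical year. Now and then a year passes without any. How
unusual should this be in an unchanging climate? After $n$ years of
observation, each calendar day sets a record high with probability $1/(n+1)$.
If days were independent, a stretch of $d$ days would be free of records with
probability close to $e^{-d/n}$. But days are not independent, and their joint
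behavior in the far tail is hard to measure. We therefore ask what can be said
when nothing is assumed about it.

The question comes from the study of Philadelphia temperatures by Redner and
Petersen \cite{RP}. They found that interday correlations leave the record
statistics of a fixed day unchanged, while the gaps between successive record
days have a tail that is heavier than exponential. There is no limit to this
slowing of the decay: if all days move together, no record is set with
probability $n/(n+1)$, whatever the value of $d$. We show that there is a
sharp limit in the other direction. For independent and identically
distributed (iid) years, large $n$, and $n\ll d=e^{o(n)}$, correlations can
increase the decay rate by the factor $\pi^2/6\approx1.645$ and no more.

This problem differs from that of detecting a trend in the mean record rate
\cite{WK}. Tests that pool several series usually treat them as independent
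\cite{Ben}, or else fit a model for their dependence \cite{CM}. The theory of
multivariate records \cite{HH,DFZ,FKP} mostly fixes the joint distribution and
lets $n$ grow, so that records become rare. Here the expected number of
records is large, and we need a bound that is uniform over all joint
distributions.

The closest earlier results that we know of come from other fields. Dushnik
\cite{Dus}, Spencer \cite{Spe} and Kierstead \cite{Kie} studied how many
orderings of a finite set are needed so that each element beats any $n$ others
in some ordering. This is the zero-error version of our problem, and our
example for exponentially large $d$ is taken from it. In the language of
hashing, Ertl \cite{Ertl} showed that Latin hypercube dependence \cite{MBC}
roughly halves the variance of the number of records when $d\gg n$. The same
dependence turns out to be extremal for our problem. Our contribution is the
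matching lower bound.

Section~\ref{model} states the results and Sec.~\ref{examples} gives the
examples. In Sec.~\ref{lower} we first treat $d\ll n^2$, where a short
argument explains the constant, and then reduce the general case to a
statement about coupling two random sets. That statement is proved in
Sec.~\ref{coupling}. Limitations are discussed in Sec.~\ref{disc}.

\section{MODEL AND RESULTS}
\label{model}

A \emph{climate} is a probability distribution $\mu$ on $\mathbb{R}^d$ with
continuous marginals. We call its coordinates days, although they may also
label stations. Let $U,U^1,\dots,U^n$ be independent years drawn from $\mu$,
and let
\[
K=\#\{i:\ U_i>\max(U^1_i,\dots,U^n_i)\}
\]
be the number of records in the current year $U$. Increasing transformations
of single coordinates do not change $K$, so we take the marginals to be
uniform on $[0,1]$. We write $\lambda=d/n$ and
\[
\Li(y)=\sum_{l\ge1}\frac{y^l}{l^2}=-\int_0^\infty\ln(1-ye^{-x})\,dx,
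\qquad \Li(1)=\frac{\pi^2}{6}.
\]

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $z,\alpha\in(0,1)$ and
$\gamma>0$. There is an $n_0$ such that, for all $n\ge n_0$, all $d$ and every
climate,}
\begin{equation}
\label{gen}
\E z^K\ge\exp[-(\Li(1-z)+\gamma)\lambda].
\end{equation}
\emph{If also $d\le2^{\alpha n}$, then}
\begin{equation}
\label{hole}
\Prob(K=0)\ge\frac13\exp\Big[-\Big(\frac{\pi^2}{6(1-\alpha)}+\gamma\Big)\lambda\Big].
\end{equation}

\medskip\noindent\textbf{Theorem 2.} \emph{For every $d$ there is a climate
such that, for all $n\ge1$ and $z\in[0,1]$ (with $0^0=1$),}
\begin{equation}
\label{lhs}
\E z^K\le e(1+\lambda)\exp\Big[-\Li(1-z)\frac{d}{n+1}\Big].
\end{equation}
\emph{For every $n$ and $d$ there is also a climate with}
\begin{equation}
\label{big}
\Prob(K=0)\le n2^{-N},\qquad N=\big\lfloor\tfrac12e^{d/(n2^n)}\big\rfloor .
\end{equation}

Let $n\to\infty$ and $d/n\to\infty$. Equations \eqref{gen} and \eqref{lhs}
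then have the same exponent. If $\ln d=o(n)$, we may take $\alpha$ arbitrarily
small in Eq.~\eqref{hole}, and we obtain our main result:
\begin{equation}
\label{main}
\inf_\mu\Prob(K=0)=\exp\Big[-\Big(\frac{\pi^2}{6}+o(1)\Big)\frac dn\Big].
\end{equation}
If instead $d\ge2^{\alpha n}$ with fixed $\alpha>1$, the right side of
Eq.~\eqref{big} is eventually smaller than $e^{-cd}$ for every constant $c$.
Thus the base 2 in Theorem 1 cannot be increased.

\section{TWO EXTREME CLIMATES}
\label{examples}

\subsection{Latin hypercube}

Divide $[0,1]$ into $d$ equal intervals. Each year, assign the intervals to
the days by a uniform random permutation, and draw the temperatures
independently and uniformly within their intervals.

We use the following facts about negative association \cite{JP}. Permutation
distributions are negatively associated. The property is preserved by taking
unions of independent families and increasing functions of disjoint
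subfamilies. It implies $\E\prod_i f_i(M_i)\le\prod_i\E f_i(M_i)$ for
nonnegative increasing $f_i$.

These facts apply to the standing records $M_i=\max_jU_i^j$. Hence
\[
\E[z^K\,|\,U]\le\prod_{i=1}^de^{-f(U_i)}\le\exp\Big[-\sum_{j=0}^{d-1}f(j/d)\Big],
\qquad f(u)=-\ln[1-(1-z)u^n].
\]
Since $f$ is increasing, the sum is at least $d\int_0^{1-1/d}f$. Expanding
the logarithm gives
\[
\int_0^1f=\sum_{l\ge1}\frac{(1-z)^l}{l(nl+1)}\ge\frac{\Li(1-z)}{n+1}.
\]
Finally $f(u)\le\ln[1+1/(n(1-u))]$, so
$d\int_{1-1/d}^1f\le1+\ln(1+\lambda)$. This proves Eq.~\eqref{lhs}.

\subsection{Exponentially many days}

We adapt the construction of Hajnal and Spencer \cite{Spe}, and may assume
$N\ge1$. There are at most $(2N)^n\le e^{d/2^n}$ ways to prescribe the bits
of an $N$-bit string at between 1 and $n$ positions. A given prescription is
missed by $d$ random strings with probability less than $e^{-d/2^n}$. So
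there are strings $\sigma_1,\dots,\sigma_d$ that realize every prescription.

Each year, draw a uniform $N$-bit string $x$. Let the binary expansion of
$U_i$ begin with $x\oplus\sigma_i$ and continue with independent uniform bits.
Except with probability at most $n2^{-N}$, the current string differs from all
$n$ earlier strings. In that case, mark the first position at which it
differs from each of them. For some $i$, the string $x\oplus\sigma_i$ has a 1
at every marked position, and day $i$ sets a record. This proves
Eq.~\eqref{big}.

\section{THE LOWER BOUND}
\label{lower}

\subsection{A Poisson number of years}

The origin of the constant is easiest to see when the number of earlier years
is a Poisson variable $N_m$ of mean $m$. Given $U$, day $i$ then sets no
record with probability $1-e^{-m(1-U_i)}$. These are increasing events of a
Poisson process, so by the Harris inequality \cite{LP} the probability of
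their intersection is at least the product of their probabilities. Jensen's
inequality gives
\[
\E\prod_i\big(1-e^{-m(1-U_i)}\big)\ge
\exp\Big[d\int_0^1\ln(1-e^{-mx})\,dx\Big]\ge e^{-\pi^2d/(6m)}.
\]
Adding years can only remove records. For exactly $n$ earlier years we
therefore have, for every $m>0$,
\begin{equation}
\label{poisson}
\Prob(K=0)\ge e^{-\pi^2d/(6m)}-\Prob(N_m>n).
\end{equation}

Taking $m/n$ slightly below 1 proves Eq.~\eqref{main} for $n\ll d\ll n^2$.
For $d\gg n^2$ the bound is empty. The Poisson model can remove $\lambda$
records by creating about $\lambda$ extra years, and this is now far more than
$n$. Each of the available years must instead remove many records at once.

\subsection{The cost of covering a year}

We build a dependent joint law for the years under which records are scarce.
Its \emph{cost} $\kappa$ is its relative entropy with respect to the product
law. With a tilde denoting the dependent law, Jensen's inequality and the
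data processing inequality give
\begin{equation}
\label{change}
-\ln\E z^K\le\kappa+\ln(1/z)\,\widetilde\E K,\qquad
-\widetilde\Prob(K=0)\ln\Prob(K=0)\le\kappa+\ln2 .
\end{equation}
We now drop the tildes. Entropy and mutual information are denoted by $H$ and
$I$.

We start from $U\sim\mu$ and add earlier years in stages. An added year $U'$
\emph{covers} day $i$ if $U'_i\ge U_i$. Let $X$ be a finite-valued variable
in the construction so far, and let $Y$ be a finite-valued variable defined
jointly with a year $U'\sim\mu$. Given a coupling of $X$ and $Y$, we can
sample $Y$ from $X$ and then $U'$ from $Y$. By the chain rule, adding $U'$ in
this way raises the cost by at most $I(X;Y)$.

Call a random set $X$ \emph{$(C,k)$-diffuse} if every coupling $(X,X')$ of two
copies of $X$ satisfies
\begin{equation}
\label{diffuse}
\E|X\cap X'|\le C\,[\,k+I(X;X')\,].
\end{equation}
If the set of uncovered days is not diffuse, a correlated copy of the current
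year covers many of them cheaply. If it is diffuse, we use the following
result.

\medskip\noindent\textbf{Proposition.} \emph{Fix $C\ge1$. Let $k>0$, and let
$X,Y$ be $(C,k)$-diffuse random subsets of a set $\cG$ of at most $Ckn^2$
sites. Suppose that $p_g=\Prob(g\in X)$ and $q_g=\Prob(g\in Y)$ are at most
$C/n$, and let $0\le t_g\le C$. Then some coupling of $X$ and $Y$ satisfies}
\begin{equation}
\label{prop}
\E\sum_{g\in X\cap Y}\ln(1+t_g)-I(X;Y)\ge\sum_gt_gp_gq_g-o(k),
\end{equation}
\emph{where $o(k)/k\to0$ as $n\to\infty$, at a rate that depends only on $C$.}
\medskip

In words, the overlap of two diffuse sets can be enlarged as cheaply as if it
were a Poisson process. Some hypothesis is needed. A random row and a random
column of an $n\times n$ array meet in exactly one site under every coupling,
and they violate Eq.~\eqref{prop}.

We now deduce Theorem 1. Fix a small $\epsilon\in(0,1/4)$ and put $k=d/n^2$.

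\subsection{Making the uncovered set diffuse}

First add $\lceil\epsilon n\rceil$ independent years, at no cost. The set $R$
of uncovered days then satisfies
\begin{equation}
\label{sparse}
\Prob(i\in R)\le1/(\epsilon n)\quad\text{for all }i.
\end{equation}

Suppose that $R$ is not $(2/\epsilon^2,k)$-diffuse, and take a coupling
$(R,R')$ that violates Eq.~\eqref{diffuse}. We may assume that it is
symmetric, since mixing it with its transpose preserves the overlap and does
not increase $I$. Add a year $U'$ such that $(U',R')$ is a copy of $(U,R)$.
By symmetry, $U'$ covers on average at least half of $R\cap R'$. Thus $\E|R|$
falls by at least $[k+I(R;R')]/\epsilon^2$.

Repeat this step as long as possible. Initially $\E|R|\le\lambda/\epsilon$,
so the sum of $k+I$ over all steps is at most $\epsilon\lambda$. After at
most $\epsilon n$ years, and at a cost of at most $\epsilon\lambda$, we reach
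a $(2/\epsilon^2,k)$-diffuse uncovered set $R_0$.

\subsection{The main stage}

Let $G_i(u)=\Prob(i\in R_0,\ U_i>u)$. On the event $i\in R_0$, the variable
$G_i(U_i)$ is distributed according to Lebesgue measure on $[0,G_i(0)]$. Put
$\xi=\epsilon/\ln(1/z)$, and define the \emph{level} of a day $i\in R_0$ as
$\ell_i=\lfloor nG_i(U_i)/\xi\rfloor$. A smaller level means a higher
temperature.

The sites are the pairs $g=(i,\ell)$ with integer $\ell\ge0$ and
$\ell\xi/n<G_i(0)$. There are at most $L=1+1/(\epsilon\xi)$ sites per day.
With $(U',R_0')$ a copy of $(U,R_0)$, set
\[
X_0=\{(i,\ell_i):i\in R_0\},\qquad
Y=\{(i,\ell)\in\cG:\ i\in R_0',\ \ell_i'<\ell\}.
\]
Then $\Prob(g\in X_0)\le\xi/n$ and $q_g=\ell\xi/n\le1/(\epsilon n)$. If
$(i,\ell)\in X_0\cap Y$, the year $U'$ covers day $i$.

The set $Y$, and any random subset $X$ of $X_0$, are
$(2L/\epsilon^2,k)$-diffuse. Indeed, given a coupling of two copies of either
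set, sample a copy of $R_0$ from each, conditionally independently. This does
not increase the mutual information, and the original overlap is at most $L$
times the new one.

We add $m\le n$ years, each time replacing the current set $X$, initially
$X_0$, by $X\setminus Y$. Define
\[
w_g(r)=-\ln[1-(1-z)e^{-rq_g}].
\]
When $r$ years remain, use the coupling of the Proposition with
$t_g=e^{w_g(r-1)}-1\le1/z$. The constant $C$ depends only on $\epsilon$ and
$z$. The function $w_g$ is convex and $w_g'=-q_g(e^{w_g}-1)$, so
$w_g(r-1)-t_gq_g\le w_g(r)$. Equation \eqref{prop} therefore gives
\[
I(X;Y)+\E\sum_{g\in X\setminus Y}w_g(r-1)\le\E\sum_{g\in X}w_g(r)+o(k).
\]
Sum over $r$. If $\kappa_1$ is the cost of this stage and $R$ is the
uncovered set at its end, then
\begin{equation}
\label{stage}
\kappa_1+\ln(1/z)\,\E|R|\le\frac{\xi}{n}\sum_gw_g(m)+o(\lambda)
\le\Li(1-z)\frac dm+\epsilon\lambda+o(\lambda).
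\end{equation}
In the last step, the sites with $\ell=0$ contribute at most
$\epsilon\lambda$, and the others are bounded by the integral for $\Li$.

Take $m=\lfloor(1-3\epsilon)n\rfloor$, and add any unused years independently.
Since $\epsilon$ is arbitrary, Eqs.~\eqref{change} and \eqref{stage} prove
Eq.~\eqref{gen}.

\subsection{The last few days}

To prove Eq.~\eqref{hole} we must cover every day. We add $j\le\epsilon n$
years at a time, using an entropy estimate akin to the space bound for
approximate membership testers \cite{Car}.

Form a group of $j$ independent copies of $(U,R)$, the first of which is the
actual one. Let $Z$ be the union of their uncovered sets. Draw a second group
as a conditionally independent copy of the first given $Z$, and add its $j$
years. These years are iid, and they depend on the earlier construction only
through $Z$. The cost is therefore at most
\begin{equation}
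\label{group}
I(R;Z)\le\frac{H(Z)}{j}\le\E|R|\,\ln\frac{ed}{j\,\E|R|}.
\end{equation}
The first inequality uses the independence of the $j$ copies. The second uses
subadditivity of entropy, the bound $\Prob(i\in Z)\le j\Prob(i\in R)\le1$, and
the fact that $x\ln(e/x)$ is increasing and concave on $[0,1]$.

Suppose that $i\in Z$. In each group, take the highest temperature on day $i$
among the copies whose uncovered set contains $i$. With conditional
probability at least $1/2$, the second group's value is at least the first
group's, and then at least one copy in the first group is newly covered. By
symmetry among these copies, $\Prob(i\in R)$ falls by at least
$\Prob(i\in Z)/(2j)$. Equation \eqref{sparse} gives
$\Prob(i\in Z)\ge j\Prob(i\in R)/2$. So the step multiplies $\E|R|$ by at most
$3/4$, and by at most $1/2$ when $j=1$.

Suppose that initially $\E|R|\le\theta\lambda$, with $\theta\le1$. Perform
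$\lceil\log_2n\rceil+\lceil\log_2d\rceil$ steps, with group sizes
$j_l=\lceil\epsilon n2^{-l-2}\rceil$, $l=0,1,\dots$. The last
$\lceil\log_2d\rceil$ groups have size 1, so at the end
$\E|R|\le\lambda/d=1/n$. We have used at most
$\epsilon n/2+\log_2d+\log_2n+2$ years. By Eq.~\eqref{group}, the cost is at
most
\[
\theta\lambda\sum_{l\ge0}\Big(\frac34\Big)^l\ln\frac{4e(8/3)^l}{\epsilon\theta}.
\]
Choose $\theta=\theta(\epsilon)$ so small that this is at most
$\epsilon\lambda$.

Now let $\epsilon<(1-\alpha)/4$, and run the main stage with
$m=\lfloor(1-\alpha-3\epsilon)n\rfloor$ and $\ln(1/z)=3/(\epsilon\theta)$. For
large $n$, the right side of Eq.~\eqref{stage} is at most
$3\lambda/\epsilon$, so $\E|R|\le\theta\lambda$ as required. Altogether we use
at most $n$ years, the cost is at most $\pi^2d/(6m)+4\epsilon\lambda$, and
$K=0$ with probability at least $1-1/n$. Equation \eqref{change} gives
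Eq.~\eqref{hole}.

\section{COUPLING TWO DIFFUSE SETS}
\label{coupling}

It remains to prove the Proposition. We repeatedly condition both sets to
contain a randomly chosen site, an operation that we call a joint pin. Each
such pin will contribute one unit to the left side of Eq.~\eqref{prop}. The
danger is that early pins push the two conditional distributions apart, so
that no sites remain to be pinned. We show that diffuse sets cannot do this.

For a single set, the process is a localization scheme of the kind studied by
Eldan \cite{Eld} and by Chen and Eldan \cite{CE}. We also use the pinning
lemma of Refs.~\cite{Mon,RT}, whose short proof we recall. We identify sets
with their indicator vectors and write $k_0=\sum_gt_gp_gq_g\le C^4k$.

\subsection{The pinning process}

The state is a pair of laws $(\nu,\nu')$, initially the laws $(\nu_0,\nu_0')$
of $X$ and $Y$. Let $a,b$ be their mean vectors and $A,B$ their covariance
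matrices. Time runs over $[0,1]$ in discrete steps of length $\ds$. We take
$\ds$ arbitrarily small for fixed $n$ and $\cG$, and omit terms whose total
vanishes with $\ds$.

At each step we choose bounded numbers $u_g,v_g\ge0$, depending on the history
$\cH$. One of the following then occurs.
\begin{itemize}
\item A \emph{joint pin} at $g$, with probability $u_ga_gb_g\ds$. Both laws
are conditioned to contain $g$.
\item An \emph{$X$-pin} or a \emph{$Y$-pin} at $g$, each with probability
$v_ga_gb_g\ds$. Only the named law is conditioned to contain $g$.
\item No pin, with the remaining probability $P_0$. Then $\nu(X)$ is
multiplied by $1-\sum_g(u_g+v_g)b_g(X_g-a_g)\ds/P_0$, and $\nu'$ is updated
symmetrically.
\end{itemize}
The last rule makes $\nu$ and $\nu'$ martingales. At the end, draw $X,X'$ from
$\nu$ and $Y,Y'$ from $\nu'$, independently given $\cH$. Each has its original
distribution.

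\medskip\noindent\textbf{Lemma 1.} \emph{If $u_g\in\{0,t_g\}$ and no site is
pinned twice, then}
\begin{equation}
\label{gain}
\E\sum_{g\in X\cap Y}\ln(1+t_g)-I(X;Y)\ge\E\,\#\{\text{joint pins}\}.
\end{equation}
\emph{Moreover, for the process stopped at any fixed time,}
\begin{align}
\label{energy}
\E\sum_g(a_g^2+b_g^2)&\le4C\Big[k+\E\sum_{\text{pins affecting }\nu}\ln(4Cr)\Big],\\
\label{info}
I(Y;\cH)&=\E\sum_{\text{pins affecting }\nu'}\ln(1/b_g).
\end{align}
\emph{Here $r=u_g$ for a joint pin and $r=v_g$ otherwise, and the summands
are evaluated just before the pin.}

\medskip\noindent\emph{Proof.} The update rules give
\[
\frac{\nu(X)}{\nu_0(X)}=\prod_{\text{pins affecting }\nu}\frac{X_g}{a_g}\;
\exp\Big[-\int\sum_g(u_g+v_g)b_g(X_g-a_g)\,\ds\Big].
\]
The exponent has mean zero, because $a_g$ is the conditional mean of $X_g$ at
each time. The same formula for $\nu'$ proves Eq.~\eqref{info}.

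The probability $P(\cH)$ of a history is the product of the probabilities of
its pins, times $\exp[-\int\sum_g(u_g+2v_g)a_gb_g\ds]$. Since relative
entropy is nonnegative, any conditional law $Q$ for the history satisfies
\begin{equation}
\label{ref}
I(X;Y)\le\E\ln\frac{P(\cH)\,\nu(X)\,\nu'(Y)}{Q(\cH|X,Y)\,\nu_0(X)\,\nu_0'(Y)}.
\end{equation}

Under $Q$, let $X$-pins occur at rate $v_gb_gX_g$ and $Y$-pins at rate
$v_ga_gY_g$. Their contributions to Eq.~\eqref{ref} then cancel in
expectation. Let each $g\in X\cap Y$ receive one joint pin with probability
$t_g/(1+t_g)$, at a uniform time, and none otherwise. The density of the
joint pins under $Q$ is then
$\prod_{\rm pinned}t_g\big/\prod_{X\cap Y}(1+t_g)$. What remains of
Eq.~\eqref{ref} is
$\E\sum_{X\cap Y}\ln(1+t_g)-\E\int\sum_gu_ga_gb_g\ds$, which proves
Eq.~\eqref{gain}.

Next apply the analogue of Eq.~\eqref{ref} to the pair $(X,X')$. Under $Q$,
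let joint pins and $X$-pins each occur at rate $1/(4C)$ at every site of
$X\cap X'$, and let $Y$-pins keep their true rates. We obtain
\[
I(X;X')\le\E\sum_{\text{pins affecting }\nu}\ln\frac{4Crb_g}{a_g}
+\frac{\E|X\cap X'|}{2C}.
\]
Add the corresponding bound for $I(Y;Y')$. Because $X$-pins and $Y$-pins have
equal rates, the terms $\ln(b_g/a_g)$ and $\ln(a_g/b_g)$ cancel in
expectation. Insert the sum into Eq.~\eqref{diffuse}, and use
$\E|X\cap X'|=\E\sum a_g^2$ and $\E|Y\cap Y'|=\E\sum b_g^2$. The result is
Eq.~\eqref{energy}. \hfill$\square$

\subsection{Choice of the rates}

Fix an integer $J\ge1$, and put $\delta=1/[2JC\ln(4JC^2)]$. From now on,
$O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $C$ and $J$ fixed.

We maintain a nonrandom scale $\Lambda$, initially $\ln n$. Before each step,
we replace $\Lambda$ by $\Lambda^{9J}$ as many times as are needed to obtain
\begin{equation}
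\label{zone}
\E\sum_ga_gb_g\,\mathbf 1\{\Lambda<n(a_g+b_g)\le\Lambda^{9J}\}\le\delta k.
\end{equation}

Put $e_j=\Lambda^{8j}/n$. For $1\le j\le J$, consider the following
hypothetical observation $W_j$ of a set $Y\sim\nu'$. Choose $\tau$ uniformly
in $[0,e_j\Lambda^3]$, select each site independently with probability $\tau$,
and report $\tau$, the selected sites and the values of $Y$ there. Let
$\beta^j$ be the conditional mean of $Y$ given $W_j$. The law of total
covariance splits $B$ into positive semidefinite parts,
\[
B=F^j+D^j,
\]
where $F^j$ is the mean conditional covariance given $W_j$, and $D^j$ is the
covariance of $\beta^j$.

A site $g$ is \emph{active} if
\begin{equation}
\label{active}
a_g+b_g\le\frac\Lambda n,\qquad \min(a_g,b_g)\ge\frac1{n\Lambda^2},\qquad
D^j_{gg}\le e_j\Lambda^6b_g\quad(1\le j\le J).
\end{equation}
It is \emph{exceptional} if it is not active and
$a_g+b_g\le\Lambda^{9J}/n$. We set $u_g=t_g$ at active sites and $v_g=Jt_g$
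at exceptional sites. All other rates are zero. If the expected number of
joint pins reaches $k_0$, we stop the process.

\medskip\noindent\textbf{Lemma 2.} \emph{There is a constant $C_1$, depending
on $C$ but not on $J$, such that for large $n$ and at all times}
\[
\E\sum_g(a_g^2+b_g^2)\le C_1k,\qquad \Lambda\le(\ln n)^{O(1)},\qquad
\E\sum_{g\ \mathrm{exceptional}}a_gb_g\le2\delta k.
\]

The second bound shows that $W_j$ is well defined. It also shows that no site
is pinned twice, since a pinned site has $a_g+b_g\ge1$ from then on.

\medskip\noindent\emph{Proof.} We use induction on the steps. So far the
expected number of joint pins is at most $C^4k$. The expected numbers of
$X$-pins and of $Y$-pins are each at most $2\delta JCk$. By our choice of
$\delta$, Eq.~\eqref{energy} gives the first bound with
$C_1=4C[2+C^4\ln(4C^2)]$.

For each value of $\Lambda$ that has been abandoned, define $f_\Lambda$ by
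$f_\Lambda(0)=f_\Lambda'(0)=0$, with $f_\Lambda''$ the indicator of
$[\Lambda/(2n),\Lambda^{9J}/n]$. In the range appearing in Eq.~\eqref{zone},
$f_\Lambda(a+b)\ge(a+b)^2/8\ge ab/2$. So $\E\sum_gf_\Lambda(a_g+b_g)$ was at
least $\delta k/2$ when $\Lambda$ was abandoned, and it has stayed so by
convexity. On the other hand, $\sum_\Lambda f_\Lambda(c)\le c^2$. Hence at
most $4C_1/\delta$ values have been abandoned, which proves the second bound.

Consider the exceptional sites. Those that fail the first condition in
Eq.~\eqref{active} contribute at most $\delta k$. Those that satisfy the first
but fail the second contribute at most $Ck/\Lambda$. For the remaining ones,
note that
\begin{equation}
\label{ent}
\sum_gH(Y_g)=O(kn\Lambda),\qquad I(Y;\cH)=O(k\Lambda).
\end{equation}
The first estimate follows from $q_g\le C/n$ and $\Lambda\ge\ln n$. The
second follows from Eq.~\eqref{info}. There, pins with $b_g\ge n^{-2}$
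contribute at most $2\ln n$ each, and the others contribute
$O(|\cG|n^{-2}\ln n)$ in total.

It follows that
$I(Y;\cH,W_j)\le I(Y;\cH)+e_j\Lambda^3\sum_gH(Y_g)=O(kne_j\Lambda^4)$. Apply
Eq.~\eqref{diffuse} to two copies of $Y$ that are independent given
$(\cH,W_j)$. This gives
\[
\E\sum_gD^j_{gg}\le\E\sum_g(\beta^j_g)^2=O(kne_j\Lambda^4).
\]
A site with $a_g\le\Lambda/n$ that fails the third condition for $j$ has
$a_gb_g\le D^j_{gg}/(ne_j\Lambda^5)$. Such sites therefore contribute
$O(k/\Lambda)$. \hfill$\square$

\subsection{Small jumps}

A joint pin at $g$ changes $(a_h,b_h)$ by
\[
(x_{gh},y_{gh})=(A_{gh}/a_g,\ B_{gh}/b_g).
\]
The next lemma says that the small jumps of $a$ and $b$ have almost no
negative correlation in total. Write $\langle M\rangle=\sum t_gt_hM_{gh}$,
where $g$ and $h$ run over the active sites and products inside the brackets
are entrywise. Let $\cE=\langle a_gb_g(x^2+y^2)\rangle$.

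\medskip\noindent\textbf{Lemma 3.} \emph{At each step,}
\[
\frac1J\sum_{j=1}^J\E\big\langle AB\,\mathbf 1\{|x|\le e_j\}\big\rangle
\ge-\big(J^{-1/2}+o(1)\big)\E\cE-o(k).
\]

\noindent\emph{Proof.} Since $A$ and $D^j$ are positive semidefinite,
$\langle AD^j\rangle\ge0$. Therefore
\begin{equation}
\label{three}
\big\langle AB\,\mathbf 1\{|x|\le e_j\}\big\rangle\ge
-\big\langle|AF^j|\,\mathbf 1\{|x|\le e_j\}\big\rangle
-\big\langle|AD^j|\,\mathbf 1\{e_j<|x|\le e_{j+1}\}\big\rangle
-\big\langle|AD^j|\,\mathbf 1\{|x|>e_{j+1}\}\big\rangle .
\end{equation}
We bound the three terms in reverse order.

At active sites,
$|D^j_{gh}|\le e_j\Lambda^6\sqrt{b_gb_h}\le e_{j+1}\Lambda^{-1/2}b_g$. So the
last term is at most $\Lambda^{-1/2}\cE$.

For the middle term put $\rho_g=\sqrt{a_g/b_g}$. The symmetry of $A$ and $B$
and the arithmetic--geometric mean inequality give
\begin{equation}
\label{hs}
\Big\langle\frac{A^2}{\rho_g\rho_h}\Big\rangle\le
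\Big\langle\frac{A^2}{\rho_g^2}\Big\rangle\le\cE,\qquad
\langle\rho_g\rho_h(D^j)^2\rangle\le\langle\rho_g\rho_hB^2\rangle
\le\langle\rho_g^2B^2\rangle\le\cE.
\end{equation}
To compare $D^j$ with $B$, we multiplied both on each side by
$\mathrm{diag}(\sqrt{t_g\rho_g})$ and used the monotonicity of the Frobenius
norm on positive semidefinite matrices. The ranges $e_j<|x|\le e_{j+1}$ are
disjoint. By the Cauchy--Schwarz inequality, the sum over $j$ of the middle
terms is at most $\sqrt J\,\cE$.

For the first term, let $I_{gh}=I(Y_g;Y_h|W_j)$, computed under $\nu'$, and let
$\cI=\sum_{g,h}I_{gh}$. At fixed $\tau$, the conditional entropy of $Y_g$
given the observation decreases in $\tau$ at a rate of at least
$\sum_hI(Y_g;Y_h|\text{observation})$. Integration over $\tau$ gives the
pinning lemma, $\cI\le\sum_gH_{\nu'}(Y_g)/(e_j\Lambda^3)$. Put
$\eta=e_j\Lambda/n$. Since conditioning reduces entropy, Eq.~\eqref{ent}
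yields
\begin{equation}
\label{pin}
\eta\,\E\cI=O(k/\Lambda).
\end{equation}

Suppose that two events have joint probability $P$, and that the product of
their probabilities is $P'$. The mutual information $I$ of their indicators
is at least $P\ln(P/P')-P+P'\ge(\sqrt P-\sqrt{P'})^2$. Hence
$|P-P'|\le I+2\sqrt{IP'}$. Apply this given $W_j$, and average:
\[
|F^j_{gh}|\le I_{gh}+2\sqrt{I_{gh}\,(b_gb_h+D^j_{gh})}.
\]
When $|x_{gh}|\le e_j$ we have $|A_{gh}|\le\eta$. Equations \eqref{active} and
\eqref{hs} give
$\langle A^2b_gb_h\rangle\le\Lambda^5\cE/n^2\le\eta\cE$ and
$\langle|AD^j|\rangle\le\cE$. By the Cauchy--Schwarz inequality, the first
term of Eq.~\eqref{three} is thus at most
\[
C^2\eta\cI+2C\sqrt{2\eta\cI\cE}.
\]
By Eq.~\eqref{pin}, its expectation is $o(1)(k+\E\cE)$. \hfill$\square$

\subsection{The supply of pins}

Choose a smooth function $\Omega:\mathbb{R}\to[0,1]$ that equals 1 on
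$(-\infty,1]$, vanishes on $[9J,\infty)$, and stays within $1/J$ of the
staircase $y\mapsto J^{-1}\#\{1\le j\le J:y\le8j\}$. Define
\[
\omega(c)=\Omega\Big(\frac{\ln(nc)}{\ln\Lambda}\Big),\qquad
\Phi(a,b)=ab\,\omega(a+b),\qquad V=\E\sum_ht_h\Phi(a_h,b_h),
\]
with $\omega(0)=1$. For large $n$ we have $V=k_0$ initially, and raising
$\Lambda$ can only increase $V$. By Lemma 2, the expected rate of joint pins
is at least $V-2C\delta k\ge V-k/J$. So it suffices to show that $V$ hardly
decreases.

Let $\cE_*$ be the rate of increase of $\E\sum_ht_h(a_h^2+b_h^2)$. It is the
expected sum, over all pins and all $h$, of the pin rate times $t_h$ times the
squared jump of $(a_h,b_h)$. Thus $\cE_*\ge\E\cE$, and Lemma 2 gives
\begin{equation}
\label{budget}
\int\cE_*\,\ds\le CC_1k.
\end{equation}

Because $a$ and $b$ are martingales, the rate of change of $V$ is the same sum
with each squared jump replaced by the remainder $\mathcal R$ in the
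first-order Taylor expansion of $\Phi$. Both $c\,\omega'(c)$ and
$c^2\omega''(c)$ are $O(1/\ln\Lambda)=o(1)$, uniformly in $c$. So
$\Phi_{aa}$, $\Phi_{bb}$ and $\Phi_{ab}-\omega(a+b)$ are uniformly $o(1)$. For
a jump by $(x,y)$,
\begin{equation}
\label{taylor}
\mathcal R=xy\int_0^12(1-\vartheta)\,\omega(c_\vartheta)\,d\vartheta+o(1)(x^2+y^2),
\qquad c_\vartheta=a_h+b_h+\vartheta(x+y).
\end{equation}
The error terms contribute $o(1)\cE_*$ in total. For $X$-pins and $Y$-pins,
$xy=0$. For a joint pin there are three kinds of site $h$.

(i) If $h$ is neither active nor exceptional, then $\Phi$ and its gradient
vanish before the jump. Hence $\mathcal R\ge0$.

(ii) If $h$ is exceptional, we bound the main term of Eq.~\eqref{taylor} below
by $-|xy|$. The symmetry of the covariance matrices gives
\[
t_gt_ha_gb_g|x_{gh}y_{gh}|=t_gt_ha_hb_h|x_{hg}y_{hg}|
\le t_gt_ha_hb_h(x_{hg}^2+y_{hg}^2).
\]
The $X$-pins and $Y$-pins at $h$ contribute $J$ times the right side to
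$\cE_*$. So these sites lower $V$ at a rate of at most $\cE_*/J$. This is the
purpose of the one-sided pins.

(iii) If $h$ is active, put $\sigma=\Lambda/n\ge a_h+b_h$. The coordinates stay
nonnegative after the jump, so for $x\ne0$
\[
\vartheta\le\frac{\max(c_\vartheta,\sigma)}{\max(|x|,\sigma)}\le2+\Big|\frac yx\Big|.
\]
The function $\omega$ is constant on $[0,\sigma]$ and has slope $o(1)$ as a
function of $\ln c$. Hence
$|\omega(c_\vartheta)-\omega(|x|)|\le o(1)[\ln(1/\vartheta)+1+|y/x|]$, and
\[
\mathcal R=xy\,\omega(|x|)+o(1)(x^2+y^2).
\]
The main terms add up to $\E\langle AB\,\omega(|x|)\rangle$. Replacing
$\omega$ by the staircase changes this by at most $\E\cE/J$, and Lemma 3 then
applies.

Combining the three cases, we find
\[
\frac{\mathrm{d}V}{\ds}\ge-\big(3J^{-1/2}+o(1)\big)\cE_*-o(k).
\]
By Eq.~\eqref{budget}, $V\ge k_0-3CC_1J^{-1/2}k-o(k)$ as long as the process
runs. If it stops early, the expected number of joint pins is at least $k_0$.
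Otherwise this number is at least
\[
k_0-\big(3CC_1J^{-1/2}+J^{-1}+o(1)\big)k.
\]
Since $C_1$ does not depend on $J$, we may take $J$ arbitrarily large.
Equation \eqref{gain} proves the Proposition, and with it Theorem 1.
\hfill$\square$

\section{DISCUSSION}
\label{disc}

Interday correlations act asymmetrically on the chance of a record-free
stretch. They can remove its exponential decay altogether, but for iid years,
large $n$ and $n\ll d=e^{o(n)}$ they can speed up that decay by at most the
factor $\pi^2/6$. The best they can do is to give every year nearly the same
list of temperatures, in a random order. This removes the possibility that a
year escapes records by being cool overall. At the level of the exponent, no
further structure helps while $d$ is subexponential in $n$.

Several limitations should be kept in mind. (i) We assume iid years and
continuous marginals, so trends, correlations between years and rounding are
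excluded. (ii) Our proof gives a very large $n_0$. For data of realistic
length, the usable bound is Eq.~\eqref{poisson}. With $n=125$, $d=365$ and
$m=80$, it shows that the last year of a 126-year series has no record high
with probability above $5\times10^{-4}$ in any climate, compared with $0.055$
for independent days. (iii) For $d=2^{\alpha n}$ with fixed $0<\alpha<1$, we
have shown only that the optimal coefficient of $d/n$ lies between $\pi^2/6$
and $\pi^2/[6(1-\alpha)]$. It would be interesting to know whether it starts to
grow before $\alpha$ reaches 1.

\end{document}
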